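# Full Law Identification in Graphical Models of Missing Data Without Pattern Positivity: Completeness Results

Claude

*Autonomous unpublished manuscript*

## Abstract

Nabi, Bhattacharya and Shpitser (2020) proved that the full law of a graphical missing data model is identified exactly when the graph has no colluding path. Their theorem assumes that all $2^K$ missingness patterns have positive probability for every unit, which rules out dropout, skip logic, and measurements collected together. We remove this assumption. For every missing data graph, with or without hidden variables, we give a necessary and sufficient condition for full law identification when only complete cases are assumed to have positive probability. Other patterns may have zeros whose locations are unknown and depend on missing values. More generally, our criterion allows positivity to be kept for some indicators and waived for the rest, and it contains the earlier theorem as the case in which none is waived. In a directed acyclic graph it determines every set of indicators on which positivity suffices. The criterion can be checked in polynomial time. It also characterizes the graphs in which identification remains stable as incomplete patterns become rare.

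## 1. Introduction

When missingness depends on values that are themselves missing, the joint distribution of the variables and their missingness indicators, called the full law, can be recovered only under further assumptions. Graphs are a convenient way to state them (Mohan et al., 2013; Bhattacharya et al., 2019). Nabi et al. (2020) showed that the full law is identified if and only if no variable is joined to its own indicator by a path of colliders. Their argument embeds the model in the itemwise conditionally independent nonresponse (ICIN) model (Shpitser, 2016; Sadinle and Reiter, 2017) and applies the odds ratio factorization of Chen (2007). It requires every missingness pattern to have positive probability. Later work has treated categorical variables (Tikka and Karvanen, 2024a) and the target law (Guo and Nabi, 2026; Karvanen, 2026).

Two papers on failures of positivity are closest to ours. Tikka and Karvanen (2024b) study directed acyclic graphs (DAGs) with known monotone relations between indicators. They show that such relations can restore identification in the presence of colluders, and can destroy it along a directed path from a variable to its own indicator. Phung et al. (2025) identify the full law by a recursion over patterns and extend the recursion to settings in which some patterns have no support. To our knowledge, no necessary and sufficient graphical condition is known when zeros are permitted but their locations are not specified.

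We give such a condition. The analyst names a set $N$ of indicators for which positivity is waived, and assumes that complete cases occur. Our results are as follows.

1. For every DAG and every $N$, the full law is identified if and only if there is no *colluding trek* (Theorem 1).
2. With hidden variables there is exactly one further obstruction, the *colluding hedge* (Theorem 3). This holds for every graph and a class of sets $N$ containing both extremes. Waiving nothing gives Theorems 2 and 4 of Nabi et al. (2020). Waiving everything gives the complete criterion under positivity of complete cases alone.
3. When the criterion holds with everything waived, the full law is a Lipschitz function of the observed law, with a constant free of the probabilities of incomplete patterns. When it fails, uniform continuity fails even among laws in which every pattern is possible (Theorem 4).

State spaces are arbitrary, and no positivity is assumed of the target law.

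## 2. Preliminaries

Let $\mathcal G$ be an acyclic directed mixed graph (ADMG) on a finite set $V$, and let $\mathcal G[A]$ be the subgraph induced by $A$. A *district* is a connected component of the bidirected part. We write $A^+=A\cup\operatorname{pa}(A)$ and call $A$ *ancestral* if $A^+=A$. Each vertex counts as its own ancestor and descendant, and $\operatorname{nd}(v)$ denotes the nondescendants of $v$. A *collider path* is a path whose inner vertices, if any, are all colliders.

All variables take values in standard Borel spaces. A law is *compatible* with $\mathcal G$ if it is generated by measurable equations

$$v=f_v\big(\operatorname{pa}(v),\ \text{sources feeding }v\big),\qquad v\in V.$$

Here the *sources* are finitely many independent random elements, and any two vertices fed by a common source are joined by a bidirected edge. For a DAG this is the usual model.

Every margin of a hidden variable DAG model with latent projection $\mathcal G$ is compatible with $\mathcal G$. Conversely, a law that uses only one source per vertex and one per bidirected edge arises from every such DAG, since hidden vertices can relay their inputs. Our counterexamples have this form. The results therefore also hold for each individual hidden variable DAG with unrestricted hidden state spaces.

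Compatible laws satisfy the independences given by m-separation. We use the following consequence (Richardson, 2003). If $A$ is ancestral, $v\in A$ has no child in $A$, and $E$ is the district of $v$ in $\mathcal G[A]$, then

$$v\perp\!\!\!\perp A\setminus E^+\ \big|\ E^+\setminus\{v\}.\tag{1}$$

## 3. Missing Data Models

Let $O$ be the fully observed variables, $X^{(1)}=\{X_1^{(1)},\dots,X_K^{(1)}\}$ the partially observed variables, and $R=\{R_1,\dots,R_K\}$ their binary indicators. Put $W=O\cup X^{(1)}$. The *full law* is $p(W,R)$ and the *target law* is $p(W)$. The *observed law* $p_{\rm obs}$ is the law of $O$, $R$, and those $X_j^{(1)}$ with $R_j=1$. A *missing data ADMG* is an ADMG on $V=W\cup R$ with no directed edge from $R$ to $W$. We omit the deterministic proxies. For $A\subseteq R$, the event $A=1$ means that every member of $A$ equals 1.

### 3.1 Identification and Positivity

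Fix a set $N\subseteq R$ of *exempt* indicators. Let $\mathcal M(\mathcal G,N)$ consist of the compatible laws that satisfy, almost surely,

- **(A1)** $p(R=1\mid W)>0$;
- **(A2)** $0<p(R_k=1\mid\operatorname{nd}(R_k))<1$ for every $R_k\notin N$.

The full law is *identified* in $\mathcal M(\mathcal G,N)$ if, for every choice of state spaces, two members with the same observed law are equal.

**Remark 1.** For $N=\emptyset$, the chain rule shows that the assumptions are equivalent to $p(R=r\mid W)>0$ for all $r$. This is implied by the assumption of Nabi et al. (2020). For $N=R$, only (A1) remains.

**Remark 2.** Exempting an indicator permits zeros without asserting them, so the model grows with $N$. This differs from assuming a particular monotone relation, which supplies extra information.

The *closure* $\operatorname{cl}(A)$ of $A\subseteq R$ is the smallest superset of $A$ that contains the parents in $R$ of each of its exempt members. An *$N$-trek* between $R_m$ and $R_j$ is a pair of directed paths

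$$R_m\leftarrow\cdots\leftarrow R_s\rightarrow\cdots\rightarrow R_j$$

on which every vertex other than $R_s$ is exempt. Either or both paths may have length zero. Such a trek exists exactly when $\operatorname{cl}(R_m)\cap\operatorname{cl}(R_j)\ne\emptyset$.

Section 4 gives examples, and Sections 5 and 6 state the results. All proofs are in the Appendix.

## 4. Limits of the Colluding Path Criterion

None of the following graphs has a colluding path, so each is identified when all patterns are possible. The identification claims below follow from Theorems 1 and 3.

**Scenario 1.** A condition $X_3^{(1)}$ affects whether a patient attends screening. Screening prompts a second test, which prompts a test for the condition:

$$X_3^{(1)}\to R_1\to R_2\to R_3.$$

If the protocol forces $R_1=R_2=R_3$, the condition censors itself and identification fails. This is the pathwise self-censoring of Tikka and Karvanen (2024b). Positivity at $R_2$ alone restores identification, and so does positivity at $R_3$ alone. A graph can thus have several minimal positivity assumptions.

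**Scenario 2.** Two laboratory panels contain the items $\{1,2\}$ and $\{3,4\}$, with edges $R_1\to R_2$ and $R_3\to R_4$. Each indicator also depends on both values in the other panel. If panels are ordered as a whole, then $R_1=R_2$ and $R_3=R_4$. The ICIN restrictions now hold trivially, because each indicator is a function of the others, and the odds ratio formula is undefined. Nevertheless the full law is identified under (A1) alone.

**Scenario 3.** Consider the graph

$$X_1^{(1)}\to R_3\leftarrow R_2\leftrightarrow O\leftrightarrow R_1,\qquad O\to R_1 .$$

Let $U,U'$ be independent fair bits, and set $R_2=U$, $O=U+U'$, and $R_1=O+U'$ modulo 2. Then $R_1=R_2$, so the dependence of $R_3$ on $X_1^{(1)}$ when $R_2=0$ is never seen. The full law is not identified under (A1), although no path within $R$ joins $R_1$ to $R_2$.

**Scenario 4.** In Scenario 3, replace $O\to R_1$ by $O\to R_4\to R_1$. The full law is now identified under (A1). Yet the counterexample of Scenario 3, extended by an independent $R_4$, satisfies every m-separation of the new graph. Without pattern positivity, identification therefore depends on more than conditional independence.

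## 5. Full Law Identification in DAGs

A *colluding trek* consists of a collider path from some $X_j^{(1)}$ to an indicator $R_m$, together with an $N$-trek between $R_m$ and $R_j$. In a DAG the collider path is $X_j^{(1)}\to R_m$ or $X_j^{(1)}\to R_k\leftarrow R_m$. When the trek has length zero, these are the self-censoring edge and the colluder of Bhattacharya et al. (2019).

**Theorem 1.** *Let $\mathcal G$ be a missing data DAG and let $N\subseteq R$ be arbitrary. The full law is identified in $\mathcal M(\mathcal G,N)$ if and only if there is no colluding trek. Equivalently, every edge $X_j^{(1)}\to R_k$ must satisfy*

$$\operatorname{cl}(R_j)\cap\operatorname{cl}\big(\{R_k\}\cup(\operatorname{pa}(R_k)\cap R)\big)=\emptyset .$$

Thus positivity on a set of indicators suffices exactly when that set meets each potential trek at a vertex other than its top $R_s$. The case $N=R$ is particularly simple.

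**Corollary 1.** *Under (A1) alone, the full law of a missing data DAG is identified if and only if, for every edge $X_j^{(1)}\to R_k$, the indicators $R_j$ and $R_k$ have no common ancestor in $R$.*

## 6. Full Law Identification with Unmeasured Confounders

For each district $D$ that contains an indicator, define

$$I_D=\{R_j:X_j^{(1)}\in D^+\},\qquad J_D=\operatorname{cl}(I_D),\qquad M_D=\operatorname{cl}(R\cap D^+),\qquad L_D=M_D\cap N .$$

All of $D^+$ is observed when $I_D=1$. A variable $X_j^{(1)}$ and an indicator $R_m$ are joined by a collider path exactly when both lie in $D^+$ for some such $D$. Hence a colluding trek exists exactly when $J_D\cap M_D\neq\emptyset$ for some $D$.

Suppose that $J_D\cap M_D=\emptyset$. For $B\subseteq J_D\cap N$, let $F_D(B)$ be the smallest set that contains $B\cup L_D\cup(W\cap D^+)$ and contains the parents in $W$ of each of its members. We call $(D,B)$ a *colluding hedge* if $B\neq\emptyset$ and every member of $B$ is joined to a member of $L_D$ by a bidirected path inside $F_D(B)$. The name reflects an analogy with the hedges of Shpitser and Pearl (2006).

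Hedges can be found by pruning, in the manner of Tian and Pearl (2002). Set $B_0=J_D\cap N$ and

$$B_{t+1}=\{v\in B_t:\ v\text{ is joined to }L_D\text{ by a bidirected path inside }F_D(B_t)\}.\tag{2}$$

Since $F_D$ is monotone, the set $B$ of any hedge at $D$ lies in every $B_t$. A nonempty fixed point of (2) is itself a hedge. So there is no hedge at $D$ exactly when the sequence reaches $\emptyset$. Let $t_D\le K$ be the first index at which it does. With $N=R$ and $D=\{R_3\}$, the sequence stays at $\{R_1\}$ in Scenario 3. In Scenario 4 it is $\{R_1,R_4\},\{R_1\},\emptyset$.

Call $N$ *admissible* if, whenever an exempt indicator $R_a$ shares its district with another indicator $R_b$, both $R_b$ and all descendants of $R_a$ are exempt. The sets $\emptyset$ and $R$ are admissible in every ADMG. Every set is admissible in a DAG.

**Lemma 1.** *Let $N$ be admissible, and suppose there is no colluding trek or hedge. Every $p\in\mathcal M(\mathcal G,N)$ satisfies $p(I_D=1\mid D^+)>0$ almost surely, for each district $D$ containing an indicator. If $N=R$ and $p(R=1\mid W)\ge\delta$, then $p(I_D=1\mid D^+)\ge\delta^{t_D}$.*

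**Theorem 2.** *If $N$ is admissible and there is no colluding trek or hedge, the full law is identified in $\mathcal M(\mathcal G,N)$.*

The proof has two stages. Lemma 1 lets us recover the propensity scores of a terminal block of exempt indicators by conditioning. We then treat the patterns of the remaining indicators in lexicographic order. At each pattern, every factor that involves an unavailable variable has already been determined at an earlier possible pattern, and the observed margin determines the product of the other factors. Recursion over patterns is also used by Sadinle and Reiter (2017) and Phung et al. (2025). Here the earlier pattern may depend on the missing values and may have more missing entries than the current one.

Both obstructions prevent identification, whether or not $N$ is admissible.

**Lemma 2.** *If there is a colluding trek, $\mathcal M(\mathcal G,N)$ contains two distinct laws on binary variables with the same observed law.*

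**Lemma 3.** *If there is a colluding hedge, $\mathcal M(\mathcal G,N)$ contains two distinct laws with the same observed law, in which each variable takes at most four values.*

These statements combine into our main result.

**Theorem 3.** *Let $\mathcal G$ be a missing data ADMG and let $N$ be admissible. The full law is identified in $\mathcal M(\mathcal G,N)$ if and only if there is no colluding trek and no colluding hedge. This condition can be checked in polynomial time.*

For $N=\emptyset$ there are no hedges, and colluding treks are precisely colluding paths. The soundness proof then uses only (1), so it also covers the larger Markov models in Theorem 4 of Nabi et al. (2020). For $N=R$, Theorem 3 settles identification under (A1) for every missing data ADMG.

**Remark 3.** Admissibility cannot simply be omitted. Take $X_1^{(1)}\to R_3\leftarrow R_2\to R_4\to R_1$ with $R_1\leftrightarrow R_2$ and $N=\{R_1\}$. There is no colluding trek or hedge. However, the model permits $R_1=R_2$, and identification fails as in Scenario 3.

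The case $N=R$ matters even if every pattern is believed possible. Let $\mathcal M_\delta(\mathcal G)$ be the set of compatible laws with $p(R=1\mid W)\ge\delta>0$. Let $\|\cdot\|$ be the total variation norm, normalized as the $L^1$ norm of a density.

**Theorem 4.** *Let $\mathcal G$ be a missing data ADMG and take $N=R$.*

*(a) If there is no colluding trek or hedge, then all $p,p'\in\mathcal M_\delta(\mathcal G)$ satisfy*

$$\|p-p'\|\le 8K\,\delta^{-(t+1)}\,\|p_{\rm obs}-p'_{\rm obs}\|,\qquad t=\max_D t_D .$$

*For a DAG the constant is at most $8K\delta^{-2}$.*

*(b) Otherwise there are $\delta>0$ and laws $p_n,p_n'\in\mathcal M_\delta(\mathcal G)\cap\mathcal M(\mathcal G,\emptyset)$ on a fixed finite state space such that $\|p_{n,\rm obs}-p'_{n,\rm obs}\|\to0$ and $\liminf\|p_n-p_n'\|>0$.*

## 7. Conclusion

The colluding path criterion is one member of a family of complete criteria, indexed by the positivity assumptions an analyst is prepared to make. As positivity is waived, colluding paths lengthen into treks, and hidden variables add hedges. We have characterized identification for every exempt set in a DAG, and for every admissible exempt set in an ADMG, including the case in which only complete cases are guaranteed. Exempt sets that are not admissible remain open, as does efficient estimation when the support is unknown.

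## Appendix A. Background: Factorization of the Mechanism

Let $N$ be admissible. Call $S\subseteq R$ *district-closed* if it contains either all or none of the indicators of each district. Then $N$ is district-closed. Let $T$ be the largest district-closed subset of $N$ that contains the children of its members, and put $H=R\setminus T$. If $N=R$, then $T=R$.

Consider the exempt indicators that share a district with another indicator, together with their descendants. By admissibility they form a district-closed subset of $N$ that is closed under children, so they lie in $T$. Therefore each member of $H\cap N$ is the only indicator in its district.

Number the indicators in a topological order with $H=\{R_1,\dots,R_h\}$ first. Let $D_k$ be the district of $R_k$ in $\mathcal G$. Put $A_k=W\cup\{R_1,\dots,R_k\}$ and $C_k=E^+\setminus\{R_k\}$, where $E$ is the district of $R_k$ in $\mathcal G[A_k]$. Then $C_k\cup\{R_k\}\subseteq D_k^+$. By (1),

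$$p(R=r\mid W=w)=\prod_{k=1}^K\pi_k(r_k\mid w,r_{<k}),\tag{3}$$

where the kernel $\pi_k$ depends on $(w,r_{<k})$ only through the coordinates in $C_k$. For $R_k\in H\cap N$ we have $C_k\cap R=\operatorname{pa}(R_k)\cap R$.

We write $P$ for probability on the space of sources. For $S\subseteq R$, let $\mathcal E_S$ be the $\sigma$-field generated by $W$ and the sources feeding $S$.

**Lemma 4.** *If $S$ is district-closed and $R_k\notin S$, then $P(R_k=1\mid\mathcal E_S,R_{<k})=\pi_k(1\mid W,R_{<k})$.*

*Proof.* Add the sources feeding $S$ to the graph as parentless vertices, with edges into the vertices they feed. The joint law is compatible with the enlarged graph. None of these sources feeds $D_k$, because $D_k\cap S=\emptyset$. Apply (1) to $A_k$ together with the new vertices. The conditioning set is still $C_k$. ∎

**Lemma 5.** *If there is no colluding trek and $R_k\in T$, then $R_k\perp\!\!\!\perp I_{D_k}\mid C_k$.*

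*Proof.* Write $D=D_k$, so that $D\cap R\subseteq T$. Suppose a member of $D\cap R$ had a directed path to $I_D$. That path would lie in $T\subseteq N$, placing its first vertex in $J_D\cap M_D$, a contradiction. So no indicator in $D$ is an ancestor of $I_D$.

Let $A$ be the union of $A_k$ and the ancestors of $I_D$. It is ancestral, it contains no child of $R_k$, and $A\cap D=A_k\cap D$. Hence (1) applies to $A$ with conditioning set $C_k$. ∎

## Appendix B. Proofs

### Proof of Lemma 1

Fix $D$ and drop it from the subscripts. Fix an assignment $\bar r$ to $J\cup M$ that equals 1 on $J$ and is arbitrary on $M$. This is possible because $J\cap M=\emptyset$.

For each exempt $R_a\in J\cup M$, define $R_a^*$ by evaluating the equation for $R_a$ with its indicator arguments set to $\bar r$. These arguments lie in $J\cup M$, and they lie in $J$ if $R_a\in J$. Define

$$\Lambda=\{R_a^*=\bar r_a\text{ for all }R_a\in L\},\qquad \Omega_t=\{R_a^*=1\text{ for all }R_a\in B_t\}.$$

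Substitution in topological order gives

$$\{M=\bar r_M\}\subseteq\Lambda,\qquad \{J\cup M=\bar r\}=\Lambda\cap\Omega_0\cap\bigcap_{R_k\in(J\cup M)\setminus N}\{R_k=\bar r_k\}.\tag{4}$$

Let $\Gamma$ be an event determined by $W\cap D^+$ such that $P(\Gamma,M=\bar r_M)>0$. Then $P(\Gamma\cap\Lambda)>0$.

**Step 1: exempt indicators.** Put $W_t=W\cap F(B_t)$. The variables $W_t$ and the starred versions of $B_t\cup L$ have a law compatible with the graph obtained from $\mathcal G[F(B_t)]$ by deleting directed edges between indicators.

Indicators are childless in that graph. So on a path between two indicators that is open given $W_t$, every inner vertex is a collider in $W_t$, and every edge is bidirected. By (2), no such path joins $B_t\setminus B_{t+1}$ to $B_{t+1}\cup L$. The two corresponding groups of starred variables are therefore independent given $W_t$. Since $\Gamma$ is determined by $W_t$,

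$$P(\Gamma\cap\Lambda\cap\Omega_t)=E\big[\mathbf 1_{\Gamma\cap\Lambda\cap\Omega_{t+1}}\,\gamma_t\big],\qquad \gamma_t=P\big(R_a^*=1\text{ for all }R_a\in B_t\setminus B_{t+1}\mid W_t\big).\tag{5}$$

On the event $R=1$ we have $R_a^*=1$ for every $R_a\in J\cap N$. Hence $\gamma_t\ge P(R=1\mid W_t)>0$ almost surely. The event $\Omega_{t_D}$ is certain, so iterating (5) gives $P(\Gamma\cap\Lambda\cap\Omega_0)>0$.

**Step 2: the other indicators.** The event $\Gamma\cap\Lambda\cap\Omega_0$ belongs to $\mathcal E_N$. By Lemma 4 and (A2), each $R_k\notin N$ takes both values with positive probability given $\mathcal E_N$ and $R_{<k}$. Intersecting with the remaining events in (4), in increasing order of $k$, therefore preserves positive probability. Thus $P(\Gamma,M=\bar r_M,J=1)>0$.

Every event determined by $D^+$ is a finite disjoint union of events of the form $\Gamma\cap\{M=\bar r_M\}$. Since $I\subseteq J$, the first claim follows. Under the hypotheses of the second claim, Step 2 is not needed and $\gamma_t\ge\delta$. Then (4) and (5) give

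$$P(\Gamma,M=\bar r_M,J=1)\ge\delta^{t_D}P(\Gamma,M=\bar r_M).\qquad∎$$

### Proof of Theorem 2

Let $p,p'\in\mathcal M(\mathcal G,N)$ have the same observed law. Primes denote quantities under $p'$.

**Step 1: the kernels of $T$.** Let $R_k\in T$. The law of $(C_k,R_k)$ restricted to $\{I_{D_k}=1\}$ is observed. By Lemma 5, $\pi_k$ and $\pi_k'$ agree almost everywhere with respect to its $C_k$-margin. By Lemma 1, this margin has the same null sets as $p(C_k)$ and as $p'(C_k)$. We may therefore take $\pi_k=\pi'_k$ for all $k>h$.

It remains to show that the laws of $(W,H)$ agree. Let $g,g'$ be the densities of the two target laws with respect to their sum $\nu$. For $s\in\{0,1\}^\ell$ with $\ell\le h$, put

$$q(w,s)=g(w)\prod_{k\le\ell}\pi_k(s_k\mid w,s_{<k}).$$

All statements about $w$ below hold outside a $\nu$-null set. For $a\le h$ and $q(w,s_{<a})>0$ we have two facts, which also hold with primes.

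- **(F1)** If $R_a\notin N$, then $\pi_a(\cdot\mid w,s_{<a})$ is positive at both values. This follows from (A2).
- **(F2)** If $R_a\in N$ and its parents in $R$ all equal 1 in $s$, then $\pi_a(1\mid w,s_{<a})=\pi_a(1\mid w,1,\dots,1)>0$. This follows from (A1) and $C_a\cap R=\operatorname{pa}(R_a)\cap R$.

Order $\{0,1\}^h$ lexicographically, with 1 before 0. We prove $q(\cdot,s)=q'(\cdot,s)$ by induction on $s$.

Fix $s$. Call $R_j\in R$ *blocked* if $\operatorname{cl}(R_j)$ contains some $R_a\in H$ with $s_a=0$. Let $Q$ be the set of unblocked indicators, and put $W_Q=O\cup\{X_j^{(1)}:R_j\in Q\}$.

**Step 2: an observed margin.** On the event $\{H=s,\ Q\cap T=1\}$, all of $W_Q$ is observed. Let $\omega(w)$ be the probability of $Q\cap T=1$ given $(w,s)$, computed from the common kernels of $T$. For every measurable set $\Gamma$ determined by $w_Q$,

$$\int_\Gamma q(w,s)\,\omega(w)\,d\nu=\int_\Gamma q'(w,s)\,\omega(w)\,d\nu.\tag{6}$$

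We claim that $\omega>0$ wherever $q(\cdot,s)>0$. For $R_a\in Q\cap T$, define $R_a^*$ by setting the indicator arguments of its equation to 1. All parents in $R$ of such an $R_a$ lie in $Q$, and $s$ equals 1 on $Q\cap H$. So on $\{H=s\}$, the event $Q\cap T=1$ coincides with the event $\Omega$ that all these $R_a^*$ equal 1.

Since $\Omega\in\mathcal E_T$, Lemma 4 shows that $\Omega$ is independent of $H$ given $W$. Moreover $P(\Omega\mid W)\ge p(R=1\mid W)>0$. This proves the claim. By symmetry, $\omega>0$ wherever $q'(\cdot,s)>0$.

If $s=(1,\dots,1)$, then $W_Q=W$, and (6) gives the base case. Assume from now on that $s$ has a zero.

**Step 3: kernels that involve blocked variables.** Call $a\le h$ a *root zero* if $s_a=0$ and either $R_a\notin N$ or all parents of $R_a$ in $R$ equal 1 in $s$. The earliest zero of $s$ within any set of the form $\operatorname{cl}(A)$ is a root zero. In particular, root zeros exist. Let $m$ be the last one.

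Call $k\in\{m,\dots,h\}$ *obscured* if $C_k$ contains some $X_j^{(1)}$ with $R_j$ blocked. We claim that, for obscured $k$,

$$\pi_k(\cdot\mid w,s_{<k})=\pi_k'(\cdot\mid w,s_{<k})\quad\text{whenever } q(w,s_{<k})+q'(w,s_{<k})>0.\tag{7}$$

By symmetry, assume $q(w,s_{<k})>0$. Write $M=M_{D_k}$. The set $\operatorname{cl}(R_j)\subseteq J_{D_k}$ is disjoint from $M$, and $M$ contains $R_k$ and $C_k\cap R$. Let $a$ be the earliest zero of $s$ in $\operatorname{cl}(R_j)$. Then $a\le m\le k$ and $a\ne k$, so $a<k$.

Construct $\tilde s\in\{0,1\}^{k-1}$ from left to right:

- if $R_i\in\operatorname{cl}(R_j)$, set $\tilde s_i=1$;
- otherwise set $\tilde s_i=s_i$ if $\pi_i(s_i\mid w,\tilde s_{<i})>0$, and $\tilde s_i=1-s_i$ if not.

Each chosen value has positive probability. In the first case this follows from (F1) and (F2), and in the second it holds by construction. So $q(w,\tilde s)>0$.

Next, $\tilde s_i=s_i$ for every $R_i\in M$ with $i<k$. If $R_i\notin N$, this follows from (F1). If $R_i\in N$, its parents in $R$ lie in $M$ and are unchanged by induction on $i$, so $\pi_i(s_i\mid w,\tilde s_{<i})=\pi_i(s_i\mid w,s_{<i})>0$.

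Finally, $\tilde s_{<a}=s_{<a}$, while $\tilde s_a=1$ and $s_a=0$. Every extension of $\tilde s$ to $\{0,1\}^h$ therefore precedes $s$. Summing the induction hypothesis over extensions gives $q(w,(\tilde s,b))=q'(w,(\tilde s,b))$ for $b=0,1$. There are finitely many possible $\tilde s$, so one null set covers all of them. Dividing by $q(w,\tilde s)=q'(w,\tilde s)>0$ shows that $\pi_k$ and $\pi_k'$ agree at $(w,\tilde s)$. This point has the same $C_k$-coordinates as $(w,s_{<k})$, which proves (7).

**Step 4: the remaining factors.** Put

$$\varphi_m(w)=\frac{\pi_m(0\mid w,s_{<m})}{\pi_m(1\mid w,s_{<m})},\qquad \varphi_k(w)=\pi_k(s_k\mid w,s_{<k})\quad(m<k\le h),$$

with $\varphi_m=0$ where its denominator vanishes. Because $m$ is a root zero, (F1) and (F2) show that the denominator is positive wherever $q(w,s_{<m})>0$. Hence

$$q(w,s)=q\big(w,(s_{<m},1)\big)\prod_{k=m}^h\varphi_k(w),$$

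and likewise for $q'$.

The leading factor is the same for both laws, by the induction hypothesis. On the set $\{q(\cdot,s)+q'(\cdot,s)>0\}$, the obscured factors also agree, by (7). All other factors depend only on $w_Q$. Consequently

$$q(w,s)=\kappa(w)\,u(w_Q),\qquad q'(w,s)=\kappa(w)\,u'(w_Q)$$

for finite nonnegative functions $\kappa,u,u'$, where we set $\kappa=0$ outside that set.

Apply (6) with $\Gamma=\{u>u'\}$. On $\Gamma$ we have $q\ge q'$, and $\omega>0$ wherever $q>0$. So $q=q'$ on $\Gamma$. The set $\{u<u'\}$ is treated symmetrically, and equality is immediate on $\{u=u'\}$. This completes the induction. Together with Step 1 and (3), it gives $p=p'$. ∎

### A parity device

The next two proofs use parity constructions, as do Shpitser and Pearl (2006) and Evans (2021). Sums of bits are taken modulo 2.

Let $E$ be a set of vertices spanned by a tree of bidirected edges. Place an independent fair bit on each tree edge, and let $y_v$ be the sum of the bits on the edges at $v$. The map from edge bits to $(y_v)_{v\in E}$ is injective, as one sees by removing leaves, and $\sum_v y_v=0$. By counting, $(y_v)$ is uniform on the vectors with sum 0. We call these *parity bits on $E$*. A *private* bit is generated from a source that feeds only one vertex.

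### Proof of Lemma 2

Fix a district $D$ and a variable $X_j^{(1)}\in D^+$ such that an $N$-trek joins $R_j$ to some $R_m\in D^+$. Choose $R_m$ and the trek to minimize its total length, and let $R_s$ be its top. The two paths then share only $R_s$, and $R_m$ is the only vertex of the trek in $D^+$, since otherwise the trek could be shortened. In particular, if $R_m\in D$ then $R_s=R_m$.

Choose a path $\rho$ from $X_j^{(1)}$ to $R_m$ as follows. It consists of a bidirected path in $D$, possibly a single vertex. This is preceded by an edge out of $X_j^{(1)}$ if $X_j^{(1)}\notin D$, and followed by an edge out of $R_m$ if $R_m\notin D$. Let $S$ be the set of vertices of $\rho$ other than $R_m$. It is disjoint from the trek.

For $\theta\in\{0,\tfrac12\}$, define a law $p_\theta$ on binary variables. All vertices of the trek equal $R_m$. The joint mass function of $R_m$ and the vertices off the trek is proportional to

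$$1+\theta\,\mathbf 1\{R_m=0\}\,(-1)^{\sum_{v\in S}v}.\tag{8}$$

*Compatibility.* Each trek vertex other than $R_s$ copies its parent on the trek. Vertices on neither the trek nor $\rho$ are private fair bits. If $\rho$ is the single edge $X_j^{(1)}\to R_m$, then $R_s=R_m$, and we generate this pair by the chain rule.

Otherwise let $v_0\in S\cap D$ be the neighbor of $R_m$ on $\rho$. If $R_m\notin D$, let $R_s$ be a private fair bit. If $R_m\in D$, let $R_m$ equal a fair source on the edge $v_0\leftrightarrow R_m$. In both cases the equation for $v_0$ can read the value of $R_m$.

Set the vertices of $S\cap D$ equal to parity bits on that set, with two additions. If $X_j^{(1)}\notin D$, make it a private fair bit and add it to its child on $\rho$. Also add to $v_0$ a private bit $\xi$, which is fair when $R_m=1$ and equals 0 with probability $(1+\theta)/2$ when $R_m=0$. Given $R_m$ and $\xi$, the vector $S$ is uniform subject to having sum $\xi$. This yields (8).

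*Positivity.* Expression (8) is positive, so (A1) holds. A nonexempt indicator is either off the trek or equal to $R_s$. In the first case, flipping it stays within the support. In the second, flipping the whole trek stays within the support and changes only descendants of $R_s$. So (A2) holds.

*Observed law.* If $R_m=0$ then $R_j=0$, and summing (8) over the missing $X_j^{(1)}$ removes $\theta$. Thus the distinct laws $p_0$ and $p_{1/2}$ have the same observed law. ∎

### Proof of Lemma 3

Let $(D,B)$ be a colluding hedge. Write $J=J_D$, $F=F_D(B)$, $M'=M_D\setminus D$, and $L'=L_D\setminus D$. Since $D\cap R\subseteq M_D$, we have $J\cap D=\emptyset$. Hence the districts $E_1,\dots,E_c$ of $\mathcal G[F]$ that meet $B$ are disjoint from $D$, and each $E_i$ contains a vertex $\ell_i\in L'$.

Each $v\in W$ will be a pair of bits $(b_v,z_v)$. The first stage generates the $b_v$ and the indicators outside $D$. It creates an event on which $D^+$ is never fully observed. The second stage hides a parameter in that event.

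**Step 1: the first stage.** Put $F'=B\cup L'\cup(F\cap W)$ and $Z=B\cup L'\cup(W\cap D^+)$. Every $v\in F'\setminus Z$ lies in $W\setminus D^+$ and has a child in $F$. This child is outside $D$, so it lies in $F'$. Choose one such child and call it $n(v)$.

Take independent parity bits $y$ on each $E_i$, and add 1 to $y_\beta$ for one fixed $\beta\in B$. Put $y_v=0$ elsewhere in $F'$. Define recursively

$$b_v=y_v+\sum_{v':\,n(v')=v}b_{v'}\qquad(v\in F'),$$

and set $b_v=0$ on $W\setminus F$. For an indicator $v$, the bit $b_v$ is an internal quantity computed from its parents in $W$ and its sources. Summing the equations over $F'$ gives

$$\sum_{v\in Z}b_v=1.\tag{9}$$

Generate the indicators outside $D$ by the following rules.

- An indicator $v\in J\cap N$ equals 1 exactly when all its parents in $R$ equal 1 and, if $v\in B$, also $b_v=0$.
- An indicator $v\in L'$ equals a private fair bit if $b_v=0$ and all its parents in $M'$ equal 0. Otherwise it equals 1.
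- Every other indicator outside $D$ is a private fair bit.

No rule reads an indicator in $D$. Let $\Gamma$ be the event that $b_v=0$ for all $v\in W\cap D^+$ and that all indicators in $D^+\setminus D$ equal 0. We verify three properties.

*(i) $P(\Gamma)>0$.* If all edge bits and private bits are 0, then $b_v=0$ for $v\neq\beta$, and all of $M'$ equals 0. So $\Gamma$ occurs.

*(ii) On $\Gamma$, some member of $I_D$ equals 0.* Every member of $M'$ has a directed path to $R\cap D^+$ whose vertices after the first are exempt. Stop this path at its first vertex in $D^+$. That vertex is outside $D$, because either it is the starting vertex or its predecessor is outside $D^+$. So the path lies in $M'$, and on $\Gamma$ it ends in a zero.

By the second rule, zeros propagate backward along the path. Hence all of $M'$ equals 0, and $b_v=0$ on $L'$. By (9), $b_v=1$ for some $v\in B$, so this indicator equals 0. Since $v\in\operatorname{cl}(I_D)$, the first rule propagates the zero forward to a member of $I_D$.

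*(iii) Given any attainable value of $(b_v)_{v\in W}$, all indicators outside $D$ equal 1 with positive probability.* Start with a value of $y$ that attains it. Change $y$ on $B\cap E_i$ so that $b_v=0$ there, and restore the parity of $E_i$ at $\ell_i$. The new $y$ has positive probability. It leaves $(b_v)_{v\in W}$ unchanged, because only coordinates at indicators were altered. Now set all private bits to 1.

**Step 2: the second stage.** Put $S=D\cup(W\cap D^+)$. For an indicator $v\in D$, let $z_v$ denote its value. Set $z_v=0$ on $W\setminus D^+$. For $v\in S\setminus D$, let $z_v$ be a private fair bit, and assign $v$ to one of its children in $D$. With fresh parity bits $y'$ on $D$, define

$$z_v=y_v'+\xi_v+\sum_{v'\text{ assigned to }v}z_{v'}\qquad(v\in D).$$

The private bit $\xi_v$ is fair if some condition in the definition of $\Gamma$ concerning $v$ or a parent of $v$ fails. Otherwise $\xi_v=0$, except at one fixed vertex of $D$, where it equals 0 with probability $(1+\theta)/2$. Again $\theta\in\{0,\tfrac12\}$.

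All these equations respect $\mathcal G$, and every condition in $\Gamma$ is checked by some $v\in D$. Given the first stage, $(z_v)_{v\in S}$ therefore has mass function

$$2^{-|S|}\Big(1+\theta\,\mathbf 1_\Gamma\,(-1)^{\sum_{v\in S}z_v}\Big).\tag{10}$$

This is positive, so (iii) gives (A1). Positivity of (10) also gives (A2) for the indicators in $D$. Each nonexempt indicator outside $D$ is a private fair bit, so it satisfies (A2) too.

The two full laws differ by (i), since $\Gamma$ is an event in the variables $V$. By (ii), on $\Gamma$ the first stage makes some $X_j^{(1)}\in S$ missing. Summing (10) over the $z$-coordinate of that variable removes $\theta$. Hence the observed laws agree. ∎

### Proofs of Theorems 1 and 3 and Corollary 1

Theorem 3 follows from Theorem 2 and Lemmas 2 and 3. Checking the condition requires two closures and at most $K+1$ rounds of (2) for each of at most $K$ districts, and each round consists of two graph searches.

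In a DAG every $N$ is admissible, districts are single vertices, and there are no hedges. This gives Theorem 1. For $N=R$, the closure of a set consists of its ancestors in $R$, which gives Corollary 1. ∎

### Proof of Theorem 4

(a) Here $T=R$. Put $\eta=\|p_{\rm obs}-p'_{\rm obs}\|$. Fix $k$, and abbreviate $\pi=\pi_k(1\mid\cdot)$ and $\pi'=\pi_k'(1\mid\cdot)$. Let $\mu,\mu'$ be the laws of $C_k$ restricted to $\{I_{D_k}=1\}$. By Lemma 5,

$$\|\pi\mu-\pi'\mu'\|+\|(1-\pi)\mu-(1-\pi')\mu'\|\le\eta .$$

The identity

$$(\pi-\pi')\mu=(1-\pi')(\pi\mu-\pi'\mu')-\pi'\big((1-\pi)\mu-(1-\pi')\mu'\big)$$

then gives $\int|\pi-\pi'|\,d\mu\le\eta$. By Lemma 1, $E_p|\pi-\pi'|\le\eta\delta^{-t}$.

Let $\tilde p$ combine the target law $p_W$ of $p$ with the kernels $\pi_k'$. Replacing the kernels one at a time, from last to first, gives

$$\|p-\tilde p\|\le2K\eta\delta^{-t}.$$

Put $e'(w)=\prod_k\pi_k'(1\mid w,1,\dots,1)$. Restricting the laws to the observed event $R=1$ yields

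$$\|e'\,(p_W-p_W')\|\le2K\eta\delta^{-t}+\eta .$$

The positive part of $p_W'-p_W$ is dominated by $p_W'$, and $e'\ge\delta$ almost surely under $p'_W$. Therefore

$$\|\tilde p-p'\|=\|p_W-p_W'\|=2\,\|(p_W'-p_W)_+\|\le\frac2\delta\big(2K\eta\delta^{-t}+\eta\big).$$

Adding the two bounds gives $\|p-p'\|\le8K\eta\delta^{-(t+1)}$. In a DAG, $B_1=\emptyset$ for every district, so $t\le1$.

(b) Take the two finite models from Lemma 2 or Lemma 3. In both, flip the output of each indicator's equation independently with probability $\varepsilon\in(0,\tfrac12]$. The laws remain compatible, the target laws are unchanged, and every pattern now has positive probability given $W$. The conditional probability of a complete case is at least $2^{-K}$ times its original value, so it is bounded below uniformly in $\varepsilon$. As $\varepsilon\to0$, the two laws converge to distinct full laws with the same observed law. ∎
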